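# The Cost of Ground-Completeness: Lower Bounds for Equational Proofs in Recursion-Free DyNetKAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** DyNetKAT, an algebra for dynamic Software Defined Networks, has a ground-complete axiomatization modulo bisimilarity. We show that adding finitely many sound projection-free laws cannot make its proofs short. We work in the recursion-free language, and admit as axioms the projection axioms together with *all* sound projection-free equations up to any fixed size. We give sound closed equations of size $N$, over $O(N)$ ports, whose derivations need $2^{\Omega(N)}$ lines, even if lines are reused. For projection-free equations this is optimal up to the constant in the exponent. If lemmas with policy variables may also be proved once and instantiated freely, a second family still needs derivations of size $2^{\Omega(N/\log^3N)}$. Neither bound relies on a complexity assumption.

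## I. Introduction

Caltais, Hojjat, Mousavi and Tunç [1] introduced DyNetKAT as a layer of concurrency over NetKAT [2]. Their main theorem is a ground-complete axiomatization $E_{DNK}$ in the style of ACP [3], on which they base an analysis tool. The completeness proof expands parallel compositions, so it follows the state space of the network. One may hope to avoid this with better laws, such as associativity of parallel composition or laws that move restrictions inwards. This paper determines how much such laws can achieve in the worst case.

Work on axiomatizing parallel composition has concentrated on whether derivations *exist*. CCS has no finite axiomatization without auxiliary operators [4]. Its fragment without recursion, restriction and relabelling has one once the left and communication merges are added [5]; see [6], [7] for later developments. These results do not bound the length of derivations in a system that is already ground-complete. Hardness results for equivalence checking [8] give such bounds only under complexity assumptions.

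Unconditional exponential bounds are known for Frege systems of modal logics [9], where a substitution rule can give an exponential speed-up [10]. Equational proofs have been studied for polynomial identities [11] and Boolean algebras [12]. We are not aware of an earlier unconditional superpolynomial bound that holds for all finite axiomatizations of a recursion-free process algebra.

Our argument follows the pattern of lower bounds for resolution [13]: a random restriction removes all wide objects, and narrow ones are shown not to suffice. Here the restriction is a random execution of the network. We also use fresh actions to observe variables, a familiar device from $\omega$-completeness proofs [14].

### A. Running Examples

**Example 1 (Push or Pull).** There are $n$ controllers and $n$ switches on one control channel. Any controller may shake hands with any switch, and each device does so at most once. At any time a device may instead forward two packets and leave. In one design the controllers send and the switches receive. In the other, the roles are exchanged. A DyNetKAT reconfiguration does not reveal its direction, so the two designs have isomorphic transition systems.

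**Example 2 (Scripted Devices).** Each device now follows its own short script of sends and receives. Again, exchanging all sends with all receives changes nothing observable.

Intuitively, the direction cannot be changed one device at a time, because a reversed controller would start talking to the other controllers.

### B. Our Contributions

Fix $c\ge 11$, and allow as axioms the projection axioms of [1] and all sound projection-free equations with at most $c$ symbols per side. For finite derivations over recursion-free terms:

- we prove that Example 1 needs $2^{\Omega(n/c)}$ lines when only axioms may be instantiated, and we give an exponential upper bound for all sound closed projection-free equations (Section IV);
- we prove that Example 2 needs size $2^{\Omega(N/\log^3N)}$, where $N$ is the size of the equation, even when the policy variables of derived lines may be instantiated (Section V).

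In particular, both lower bounds hold for every finite set of sound axiom schemas over the projection-free fragment.

### C. Structure of Paper

Section II fixes the proof systems and encodes the examples. Section III develops an invariant that small axioms preserve. Sections IV and V prove the lower bounds, and Section VI discusses their scope. One soundness proof is deferred to the appendix.

## II. Proof System Design

### A. Brief Overview of DyNetKAT

We assume infinitely many channels $x$ and a finite set of packets. With $z$ ranging over dup-free NetKAT policies and $y$ over policy variables, the recursion-free terms are

$$
\begin{aligned}
a &::= z \;\big|\; x!z \;\big|\; x?z \;\big|\; \mathbf{rcfg}_{x,z}\\
t &::= \bot \;\big|\; y \;\big|\; a;t \;\big|\; t\oplus t \;\big|\; t\parallel t \;\big|\; t\mathbin{\lfloor\!\lfloor} t \;\big|\; (t\mid t) \;\big|\; \delta_{\mathcal L}(t) \;\big|\; \pi_k(t).
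\end{aligned}
$$

The semantics is that of [1], with messages compared up to NetKAT equivalence.

- The term $z;t$ performs any packet step allowed by $z$ and becomes $t$. Every other prefix performs its own action. The operator $\oplus$ is choice.
- In $t\parallel t'$ the operands interleave, or combine $x!z$ and $x?z$ into a handshake labelled $\mathbf{rcfg}(x,z)$.
- The merges $\lfloor\!\lfloor$ and $\mid$ require the first step to be a step of the left operand and a handshake, respectively. They then become $\parallel$.
- The restriction $\delta_{\mathcal L}$ blocks a set $\mathcal L$ of sends and receives. It cannot block packet steps or reconfigurations.
- The projection $\pi_k$ allows $k$ more steps.

Bisimilarity in [1] quantifies over all packet lists at each step, and a label determines its effect on these lists. We therefore omit the lists and write $\sim$ for ordinary strong bisimilarity. An equation is *sound* if all its closed instances are bisimilar. A *derivative* of a term is a term reached from it in zero or more steps.

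### B. Design Decisions

The *size* of a term is its number of symbols, where each prefix, each $\delta_{\mathcal L}$ and each $\pi_k$ counts as one symbol.

**Definition 1 (Axioms).** For $c\ge 11$, the set $E_c$ consists of the projection axioms $(\Pi_0),(\Pi_\bot),(\Pi_;),(\Pi_\oplus)$ of [1], and all sound projection-free equations whose sides have size at most $c$.

The set $E_c$ contains the policy equations of $E_{DNK}$, with $(A15)$ read as its list of explicit cases. The largest side, in $(A8)$, has size 11. NetKAT reasoning costs one line, since $a;y\equiv a';y$ is an axiom for equivalent prefixes $a,a'$. Any finite set of sound projection-free schemas, with prefixes and sets $\mathcal L$ as parameters, lies in some $E_c$. The rule $(AIP)$ has infinitely many premises and cannot occur in a finite derivation.

**Definition 2 (Derivations).** A *derivation* is a finite sequence of equations, called *lines*. Each line is an instance of an axiom, has the form $t\equiv t$, or follows from earlier lines by symmetry, transitivity, or congruence in one argument. A *derivation with lemmas* may also infer $\sigma l\equiv\sigma r$ from an earlier line $l\equiv r$, where $\sigma$ substitutes terms for policy variables. The *size* of a derivation is the total size of its lines.

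### C. Encoding the Examples

Fix a channel $x$, and abbreviate $x!\mathbf 1$, $x?\mathbf 1$ and $\mathbf{rcfg}(x,\mathbf 1)$ by ${!}$, ${?}$ and $\mathsf{rc}$. Let $W=(w_i)_i$ be a list of words of length $h$ over $\{!,?\}$. The indices $i$ are called *agents*.

Choose pairwise distinct complete tests $e$ and $m_{i,k}$, for $0\le k\le h$. We assume there are enough packets for this; with a single field, they are tests $\mathit{port}=v$. Each test has exactly one packet step, which we identify with it. Define

$$
\begin{aligned}
P_{i,h}&= m_{i,h};e;\bot,\\
P_{i,k}&= m_{i,k};e;\bot\;\oplus\; w_i[k+1];P_{i,k+1}\qquad(k<h),\\
\mathit{Net}_W&=\delta_{\{!,?\}}\big(\parallel_i P_{i,0}\big).
\end{aligned}
$$

The *mirror* $\overline{\mathit{Net}}_W$ is obtained by exchanging $!$ and $?$ in all words. The two terms have isomorphic transition systems, so $\mathit{Net}_W\equiv\overline{\mathit{Net}}_W$ is sound.

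- In Example 1, $h=1$ and $W$ consists of $n$ copies of $!$ and $n$ copies of $?$. The equation has size $36n$.
- In Example 2, $W$ lists the $n=2^h-2$ words of length $h$ that contain both letters. The equation has size $\Theta(nh)$.

We call the $m_{i,k}$ *markers*. For $k<h$, the marker $p=m_{i,k}$ has *sign* $w_i[k+1]$ and *successor* $p^+=m_{i,k+1}$. Signs always refer to $W$, never to its mirror.

A *state* is a set $s$ of markers with at most one marker per agent. A closed term *realises* $s$ if it is bisimilar to $\delta_{\{!,?\}}(\parallel_{m_{i,k}\in s}P_{i,k})$. Write $\mathrm{mk}(T)$ for the set of markers that $T$ can perform as a first step. If $T$ realises $s$, then $\mathrm{mk}(T)=s$.

A *pair* consists of two markers of $s$ with opposite signs. Every $\mathsf{rc}$-step of a term realising $s$ *advances* one pair: its target realises the state in which these two markers are replaced by their successors. Conversely, every pair can be advanced.

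For a set $S$ of agents, an *$S$-derivative* is a term reached by performing $m_{i,0}$ and then $e$, for each $i\notin S$ in increasing order. Every $S$-derivative of a term bisimilar to $\mathit{Net}_W$ realises $s_S=\{m_{i,0}:i\in S\}$.

## III. Semantic Results

The terms in a derivation may look very different from $\mathit{Net}_W$. In this section we show that they still have a direction of communication, provided no single component represents too many agents.

### A. Components and Orientation

**Definition 3 (Components).** A position of a closed term is *static* if all operators above it are among $\parallel$, $\delta_{\mathcal L}$ and $\pi_k$. A *component* is a subterm at a static position whose head is none of these three operators.

Two facts follow from the semantic rules by structural induction.

**(F1)** A transition fires one or two prefixes, which determine its target, and it copies no prefix. It is made by one component or is a handshake of two. The participants are replaced by their derivatives, the projections above them are decremented, and nothing else changes. Complementary transitions of two components can be combined exactly when neither component has $\pi_0$ above it, and neither action is blocked between its component and their lowest common ancestor.

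**(F2)** Every component of a derivative of $T$ is a subterm occurrence of $T$ that has not moved. Every subterm at a static position of a one-step derivative of $T$ is a subterm of $T$ or a one-step derivative of one. In the latter case, it is reached by firing only prefixes fired in that step.

A component *owns* a marker if the whole term can perform the marker by a transition of that component. A static position owns the markers of the components at or below it.

**Lemma 1 (Ownership).** Let $T$ realise $s$. Every marker in $s$ has exactly one owner, and every projection above an owner has index at least 2.

*Proof.* Let an owner perform its marker. Then $e$ is enabled, although it was not enabled before. By (F1), $e$ comes from the derivative of that owner, so no projection above it has reached index 0. This proves the second claim. A second owner would therefore keep the marker enabled after it has been performed, which is impossible. ∎

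Hence an owner $A$ owns all of $\mathrm{mk}(A)$, and a component that does not take part in a step owns the same markers afterwards.

Call a pair $\{p,q\}$ *split* if its markers have different owners. A step advancing a split pair must be a handshake of these owners. We call its two halves a *$p$-move* and a *$q$-move*.

**Definition 4 (Narrow Terms).** Fix an integer $K\ge1$. A state is *rich* if it has more than $cK$ markers of each sign. A term is *narrow* if it realises a rich state and no component owns more than $K$ markers.

**Lemma 2 (Rigidity).** Let $T$ be narrow.

(a) Either every move is labelled by the sign of its marker, or every move is labelled by the opposite sign. We say that the *orientation* of $T$ is positive or negative, respectively.

(b) If $A\to A'$ is a $p$-move, then $\mathrm{mk}(A')=(\mathrm{mk}(A)\setminus\{p\})\cup\{p^+\}$.

(c) If $\{p,q\}$ is split, any $p$-move and any $q$-move combine into a step advancing $\{p,q\}$.

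(d) Suppose a step advancing a split pair leads to a term $T'$ with a rich state. Then $T'$ is narrow and has the same orientation. Every static position of $T$ owns markers of the same agents in $T'$ as in $T$. Moreover, there is a split pair all of whose moves in $T$ are still moves in $T'$.

*Proof.* Let a step advance a split pair $\{p,q\}$ by the moves $A\to A'$ and $B\to B'$. Lemma 1, applied before and after the step, gives

$$\mathrm{mk}(A')\cup \mathrm{mk}(B')=\big((\mathrm{mk}(A)\cup \mathrm{mk}(B))\setminus\{p,q\}\big)\cup\{p^+,q^+\}.\tag{1}$$

(a) Consider two steps advancing $\{p,q\}$ and $\{p,q_2\}$, where $p,q,q_2$ have distinct owners $A,B,B_2$. Suppose their $p$-moves have different labels. Say that $B$ sends to $A$, and $A$ sends to $B_2$.

We claim that $B$ can send to $B_2$ using the same two moves. Let $\lambda$ be the lowest common ancestor of $A,B$, and $\lambda_2$ that of $A,B_2$.

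- If $\lambda$ is strictly below $\lambda_2$, the send of $B$ reaches $\lambda$ and then follows the send of $A$ to $\lambda_2$.
- If $\lambda_2$ is strictly below $\lambda$, the receive of $B_2$ reaches $\lambda_2$ and then follows the receive of $A$ to $\lambda$.
- If $\lambda=\lambda_2$, both actions pass through the lowest common ancestor of $B,B_2$ on their way to $\lambda$.

This proves the claim. By (1), the resulting $\mathsf{rc}$-step removes both $q$ and $q_2$. These have the same sign, a contradiction. So the two steps have the same orientation.

Now take any steps advancing split pairs $\{p,q\}$ and $\{p',q'\}$, possibly equal, with $p,p'$ of sign $!$. By richness, choose $q''$ of sign $?$ whose owner differs from the owners of these four markers. Then choose $p''$ of sign $!$ whose owner differs from all five owners. The preceding argument applies to consecutive members of

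$$\{p,q\},\ \{p,q''\},\ \{p'',q''\},\ \{p',q''\},\ \{p',q'\}.$$

(b) Take the step in (1). Choose $q_2$ of the same sign as $q$, with owner $B_2\ne A,B$. Let $B_2\to B_2'$ be the $q_2$-move of a step advancing $\{p,q_2\}$. By (a) and (F1), it can also be combined with $A\to A'$. By (1), neither $A'$ nor $B_2'$ has $p$ or $q_2$, so this combination advances $\{p,q_2\}$.

Applying (1) to this combination and to the original step gives $\mathrm{mk}(A')\subseteq(\mathrm{mk}(A)\setminus\{p\})\cup\{p^+\}$. The corresponding inclusion holds for $B'$. By (1), both are equalities.

(c) Some step advances $\{p,q\}$. By (a) and (F1), any two moves can replace its moves, and by (b) the result advances the same pair.

(d) Narrowness and the statement on positions follow from (b). By richness, some split pair has both owners outside the step. By (c), (F1) and Lemma 1, its moves can still be combined in $T'$. By (b) they still advance it, so they are moves of $T'$ and determine its orientation. ∎

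When $s_S$ is rich, the $S$-derivative of $\mathit{Net}_W$ is narrow and positive, and that of its mirror is narrow and negative.

### B. Small Axioms Preserve Orientation

To follow prefixes through an application of an axiom, we attach tags to them.

**Definition 5 (Tags).** In a *tagged term*, each prefix carries a finite, possibly empty, set of tags. A transition is labelled by its action and by the union of the tags of the prefixes it fires. We write $\approx$ for bisimilarity with these labels.

The relation $\approx$ is a congruence, because the rules remain in de Simone's format [15]. It is preserved by erasing any given set of tags. All earlier notions apply to tagged terms by ignoring the tags.

**Lemma 3 (Tagged Soundness).** If $l\equiv r$ is derivable from $E_c$, with or without lemmas, then $\sigma l\approx\sigma r$ for every substitution $\sigma$ of closed tagged terms.

The proof is in the appendix.

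Let $C$ be a closed context with one hole, and $\sigma$ a closed substitution. To *refresh* $(C,\sigma)$ is to give every prefix occurrence in $C$ and in the terms $\sigma(y)$ a new tag of its own. Old tags are kept. From now on all tags arise in this way, so no tag occurs on both a send and a receive.

**Lemma 4 (Reversal).** Let $T\approx T'$ be narrow terms of opposite orientation. Let $X(p)$ be the family of tag sets of the $p$-moves of $T$. Then $X(p)$ is nonempty and depends only on the sign of $p$.

*Proof.* Define $X'(p)$ in the same way for $T'$. By richness, all these families are nonempty.

Let $\{p,q\}$ be split in both terms. Since $T\approx T'$, the steps advancing it carry the same tag sets in both terms. Each such set divides uniquely into the tags of the send and those of the receive. The $p$-moves of $T$ have the same action as the $q$-moves of $T'$, so Lemma 2(c) gives

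$$X(p)\times X(q)=X'(q)\times X'(p).$$

Thus $X(p)=X'(q)$. Given $p,p_2$ of the same sign, at most $4K$ markers share an owner with one of them in $T$ or $T'$. For any other $q$ of the opposite sign, $X(p)=X'(q)=X(p_2)$. ∎

**Lemma 5 (Invariance).** Let $l\equiv r$ or $r\equiv l$ be in $E_c$, and let $(C,\sigma)$ be refreshed. If $T\approx T'$ are narrow derivatives of $C[\sigma l]$ and $C[\sigma r]$, then they have the same orientation.

*Proof.* Suppose not. By Lemma 4, there is a tag set $\alpha$ such that every component of $T$ owning a marker of sign $!$ contains a prefix with tag set $\alpha$.

If $\alpha$ contains a new tag, these prefixes are copies of a single prefix of $C$ or of some $\sigma(y)$. There are at most $c$ such copies. Otherwise they are prefixes of $l$, and again there are at most $c$. So at most $cK$ markers have sign $!$, contradicting richness. ∎

## IV. A Lower Bound for Derivations

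Lemma 5 applies only to narrow terms. A random execution makes all the terms of a short derivation narrow at once.

**Theorem 1 (Push or Pull).** Let $c\ge11$ and $n\ge4c$, and let $W$ be as in Example 1. Every derivation of $\mathit{Net}_W\equiv\overline{\mathit{Net}}_W$ from $E_c$ without lemmas contains more than $2^{\lfloor n/(4c)\rfloor}$ distinct subterms. It has at least
$$\frac{2^{\lfloor n/(4c)\rfloor}-36n}{2c}$$
lines.

*Proof.* Replace all variables by $\bot$, so that the derivation is closed. Put $K=\lfloor n/(4c)\rfloor$, and suppose there are at most $2^K$ distinct subterms.

Include each agent in $S$ independently with probability $1/2$. By Hoeffding's inequality, $s_S$ fails to be rich with probability at most $2e^{-n/8}<1/2$. A subterm $A$ with $|\mathrm{mk}(A)|>K$ satisfies $\mathrm{mk}(A)\subseteq s_S$ with probability at most $2^{-K-1}$. We can therefore fix $S$ such that $s_S$ is rich and no such inclusion holds.

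Unfold the derivation into a chain
$$\mathit{Net}_W=t_0,\ t_1,\ \ldots,\ t_M=\overline{\mathit{Net}}_W,$$
in which each link applies one axiom instance in a context. Every subterm of every $t_j$ is bisimilar to a subterm of the derivation. This follows by induction on lines: only congruence creates new subterms, and these are bisimilar to the sides of its conclusion. By (F2) and the choice of $S$, all $S$-derivatives of all $t_j$ are narrow.

Suppose $t_j=C[\sigma l]$ has a positive $S$-derivative, and $t_{j+1}=C[\sigma r]$. Refresh $(C,\sigma)$. Lemma 3 gives a $\approx$-equivalent $S$-derivative of $t_{j+1}$, which is positive by Lemma 5. By induction, the mirror has a positive $S$-derivative, a contradiction.

To count lines, we discard the subterms that no inference inspects, as is usual for bounds on numbers of steps [16]. Let there be $L$ lines. Call a term *relevant* if it is one of the following:

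- a subterm of the last line;
- a side of some line;
- $\sigma g$, where some line is the instance under $\sigma$ of an axiom with subterm $g$.

There are at most $2cL+36n$ relevant terms. Define $\phi(f(t_1,\ldots,t_k))=f(\phi t_1,\ldots,\phi t_k)$ if $f(t_1,\ldots,t_k)$ is relevant, and $\bot$ otherwise. The map $\phi$ preserves axiom instances and inferences, and it fixes the last line. The resulting derivation has at most $2cL+36n+1$ distinct subterms, so this number exceeds $2^K$. ∎

**Proposition 1 (Upper Bound).** Every sound closed projection-free equation of size $N$ has a derivation from $E_{11}$ with $2^{O(N)}$ lines.

*Proof.* We run the usual completeness argument, sharing lines. The NetKAT prefixes of the equation generate a Boolean algebra of sets of packet steps with at most $2^N$ atoms. Each atom is NetKAT-definable. By $(A0)$ and $(A1)$, we may split prefixes into atoms and treat the atoms as actions.

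A derivative of either side has size at most $N$ and is determined by the set of prefixes fired. So there are $2^{O(N)}$ derivatives. The expansion and restriction laws equate each of them, in $2^{O(N)}$ lines, to the sum of the terms $a;t'$ over its transitions.

Now treat the $2^{O(N)}$ pairs of bisimilar derivatives in order of depth. Their summands match by equations already derived. Congruence and $(A2)$–$(A5)$ finish each pair in $2^{O(N)}$ further lines. ∎

## V. A Lower Bound for Derivations with Lemmas

The proof of Theorem 1 does not cover lemmas, since a term with variables can have exponentially many instances in the unfolded chain. We therefore turn to Example 2. Intuitively, a lemma that reverses the orientation has to spell out the sends and receives. These reveal the scripts, and hence the set $S$, even if all markers are hidden in variables.

### A. Choosing the Execution

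We use the following theorem of Milner and Moller [17]. Call a finite process *prime* if it is not bisimilar to $\bot$, nor to the interleaving (without communication) of two processes that are not bisimilar to $\bot$. Then every finite process is bisimilar to an interleaving of primes, unique up to order and bisimilarity.

A word containing both letters, viewed as a sequential process, is prime. Indeed, if all shuffles of two nonempty words coincide, exchanging adjacent letters shows that all their letters are equal.

Fix $c$, let $W$ be as in Example 2 with $h$ sufficiently large, and put
$$K=\left\lfloor \frac{n}{32ch}\right\rfloor,\qquad d=\lfloor K/8\rfloor,\qquad \Lambda=2hK,\qquad\gamma=2^{-15}.$$

Suppose, for a contradiction, that the equation has a derivation with lemmas of size less than $2^{\gamma n/(ch)^2}$. By at most doubling its size, we may assume that axioms occur uninstantiated. Let $Z$ be the resulting size.

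Fix a finite set $Q$ of terms representing all processes of depth at most 2 over $\{!,?,\mathsf{rc}\}$. Consider the terms $\theta g$, where $g$ is a subterm of the derivation and $\theta$ maps at most two variables into $Q$ and all others to $\bot$. Let $\mathcal F$ consist of these terms and their one-step derivatives. By (F1), $|\mathcal F|=O(Z^5)$.

For a process $F$, let $F^\circ$ be its transition system restricted to $!$ and $?$. Let $I^+(F)$ be the set of agents whose word is a prime factor of $F^\circ$. Define $I^-(F)$ in the same way with mirrored words.

For large $h$ we have
$$(Z+1)\,e^{-dK/(2n)}<1\qquad\text{and}\qquad 2|\mathcal F|\,2^{-K/4}\le\tfrac12.\tag{2}$$

A uniformly random set $S$ of agents therefore has both of the following properties with positive probability. Fix such a set.

**(S1)** For each letter, at least $n/8$ agents of $S$ have words beginning with it.

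**(S2)** No set $I^+(F)$ or $I^-(F)$ with $F\in\mathcal F$ and at least $K/4$ elements is contained in $S$.

Call an agent *untouched* while its marker is $m_{i,0}$. Since $\Lambda\le n/16$ and $cK<n/16$, (S1) implies that all states within $\Lambda$ $\mathsf{rc}$-steps of $s_S$ are rich. All runs of $\mathsf{rc}$-steps below stay within this bound.

### B. Uniform Terms

**Definition 6 (Uniformity).** A tagged term realising $s_S$ is *uniform* if there are a tag set $U$ and a graph $G$ on the agents, of degree at most $2K$, with the following property. Call a pair *free* if its agents are not adjacent in $G$. After any sequence of fewer than $\Lambda$ steps advancing free pairs, every free pair can be advanced by a step with tag set $U$.

Uniformity is preserved by $\approx$.

**Lemma 6 (Reversal Implies Uniformity).** If $T\approx T'$ realise $s_S$, are narrow and have opposite orientations, then $T$ is uniform.

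*Proof.* Let $G$ join two agents if their markers share an owner in $T$ or in $T'$. Choose one tag set from each of the two families of Lemma 4, say $\alpha$ and $\beta$, and put $U=\alpha\cup\beta$.

Match any run of $T$ that advances free pairs by a run of $T'$ through $\approx$-equivalent terms. By Lemma 2(d), both terms stay narrow and oppositely oriented, and free pairs stay split. Hence Lemma 4 applies after every step.

By the last claim of Lemma 2(d), moves with tag sets $\alpha$ and $\beta$ survive each step. So the two families always contain $\alpha$ and $\beta$, and Lemma 2(c) gives the required steps. ∎

For a tagged term $A$, call a prefix *usable* if its action is $!$, $?$ or $\mathsf{rc}$ and its tags lie in $U$. Let $A^U$ be obtained by replacing every subterm headed by an unusable prefix by $\bot$, and then erasing tags. Its transitions correspond to those of $A$ that fire only usable prefixes.

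**Lemma 7 (Reading the Scripts).** Let $T$ be uniform, with $U$ and $G$ as in Definition 6. Let $T_1$ be a narrow term reached from $T$ by at most $d$ steps advancing free pairs. Let $\nu$ be a static position of $T_1$ that owns at most $K$ markers, including that of an untouched agent. Let $A$ be the subterm at $\nu$.

Then $(A^U)^\circ$ is bisimilar to the interleaving of the remaining words of the agents at $\nu$, mirrored if $T_1$ is negative.

*Proof.* Assume that $T_1$ is positive; the other case is symmetric. Write $\bar b$ for the letter opposite to $b$. For each letter $b$, fix a marker $q_b$ of sign $\bar b$ whose owner $B_b$ lies outside $\nu$. Call the agents of these two owners *reserved*.

A *partner* of a marker $p$ at $\nu$ is an unreserved marker outside $\nu$ that forms a free pair with $p$. These conditions exclude at most $5K$ markers, so by richness every marker with a sign has a partner.

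Let $\mathcal R$ be the set of terms reached from $T_1$ by advancing markers at $\nu$ together with partners. Such runs have at most $hK$ steps. By Lemma 2(d), every term of $\mathcal R$ is narrow and positive and has the same agents at $\nu$. The components $B_b$ never move in these runs.

First, no restriction outside $\nu$ prevents an action $b$ of the subterm at $\nu$ from meeting an action $\bar b$ of $B_b$. To see this, advance the untouched agent until its marker has sign $b$, which is possible because its word contains both letters. This marker forms a split pair with $q_b$, so the handshake exists. The restrictions on the two paths are the same throughout $\mathcal R$.

For each term of $\mathcal R$, with subterm $A_1$ at $\nu$, relate $(A_1^U)^\circ$ to the interleaving of the remaining words. We check that this is a bisimulation.

Suppose a marker $p$ at $\nu$ has sign $b$. By uniformity, it can be advanced with a partner by a step with tag set $U$. The $p$-move of this step is a usable $b$-transition of $A_1$, and the target lies in $\mathcal R$.

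Conversely, let $A_1\to A_2$ be a usable $b$-transition. By the observation above and Lemma 1, it combines with a $q_b$-move into an $\mathsf{rc}$-step. By Lemma 2(b), the target has the marker $q_b^+$. So the step advances $q_b$ and some marker $p$ of sign $b$.

The owner of $p$ takes part in this step, and by Lemma 2(b) it is not $B_b$. Hence $p$ is at $\nu$, and $A_1\to A_2$ arises from a $p$-move. By Lemma 2(c), this move also combines with a move of a partner of $p$. The result is a term of $\mathcal R$ with $A_2$ at $\nu$, in which $p$ is the only marker at $\nu$ that has advanced. ∎

### C. Unfolding the Derivation

We unfold the derivation into a finite tree of *nodes* $(l\equiv r,C,\sigma)$. The root consists of the last line, the empty context, and the substitution with constant value $\bot$. The children of a node correspond to the premises of its line.

- For symmetry and transitivity, they have the same $C$ and $\sigma$.
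- For a congruence step $f(l_0,t)\equiv f(r_0,t)$, the child has context $C[f([\,],\sigma t)]$ and substitution $\sigma$, and is then refreshed. Other argument positions and unary operators are treated alike.
- For a substitution step $\sigma_0l_0\equiv\sigma_0r_0$, the child has context $C$. It maps each variable $y$ of $l_0\equiv r_0$ to $\sigma(\sigma_0y)$, and all other variables to $\bot$. It is then refreshed.

Every node has the following properties.

**(N1)** Ignoring tags, $C[\sigma l]$ and $C[\sigma r]$ are bisimilar to $\mathit{Net}_W$.

**(N2)** The tags of the latest refresh form a set $\Phi$. Each prefix occurrence of $C$ and of the terms $\sigma(y)$ has exactly one tag from $\Phi$, and these tags are pairwise distinct. At the root, $\Phi=\emptyset$.

**(N3)** Ignoring tags, the subterms of $C[\sigma l]$ and $C[\sigma r]$ fall into at most $Z+1$ bisimilarity classes.

The first two are immediate. For (N3), use induction along the branch from the root. Every subterm of $C[\sigma l]$, of $C[\sigma r]$ or of some $\sigma(y)$ is bisimilar to $\bot$ or to $\sigma'g$, where $\sigma'$ belongs to a node on the branch and $g$ is a subterm of that node's line. No line occurs twice on a branch.

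By (F2), the components of a derivative of $C[t]$ are occurrences in $C[t]$. Call the derivative *exposed* if none of its components lies strictly above the hole.

**Lemma 8 (Uniformity Implies Narrowness).** Let $(l\equiv r,C,\sigma)$ be a node and $v\in\{l,r\}$. Every uniform, exposed $S$-derivative $T$ of $C[\sigma v]$ is narrow.

*Proof.* Suppose $T$ is not narrow, and take $U$ and $G$ from Definition 6.

*Reaching a narrow term.* Consider the sets $\mathrm{mk}(A)\cap s_S$ of size at least $K/2$, where $A$ is a subterm of $C[\sigma v]$. By (N3), there are at most $Z+1$ of them. A sample of $d$ independent uniform elements of $s_S$ misses a given one with probability at most $e^{-dK/(2n)}$. By (2), some $D\subseteq s_S$ with $|D|\le d$ meets them all.

Advance in turn each marker of $D$ that is still present, using a free pair and a step with tag set $U$. This takes at most $d$ steps. A component of the resulting term with more than $K$ markers would have at least $K-2d\ge K/2$ markers in $s_S$. By (F2), it would then have one in $D$, which is impossible. So the resulting term is narrow.

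*Choosing a position.* Let $T_1$ be the first narrow term of this run. Its predecessor has a component with more than $K$ markers, and this component must take part in the step to $T_1$. The total number of markers is unchanged, and the other components keep theirs. So the derivative of one of the at most two participants owns more than $K/2$ markers.

Descend from this derivative through static operators, always to a child owning the most markers, until at most $K$ remain. Since $T_1$ is narrow, we stop at a static position $\nu$ owning more than $K/2$ and at most $K$ markers. The set $J\subseteq S$ of untouched agents at $\nu$ has size at least $K/2-2d\ge K/4$.

Let $A$ be the subterm at $\nu$. By Lemma 7 and unique decomposition, the prime factors of $(A^U)^\circ$ of depth $h$ are exactly the words of $J$, or exactly their mirrors.

*Locating the subterm in $\mathcal F$.* By (F2), there is a subterm $A_0$ of a component of $T$ such that $A^U$ is $A_0^U$ or a one-step derivative of it. The set $U$ is the tag set of a single step, so it contains at most two tags of $\Phi$. By (N2), at most two prefix occurrences of $C$ and of the terms $\sigma(y)$ are usable.

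If $A_0$ were disjoint from the hole, or lay inside one copy of some $\sigma(y)$, then $A^U$ would have depth at most $2<h$. This is impossible. Since $T$ is exposed, it follows that $A_0=\sigma g$ for a subterm $g$ of $v$.

Now $\sigma(y)^U\sim\bot$ for all but at most two variables, and for these $\sigma(y)^U$ is bisimilar to a member of $Q$. By congruence, $A_0^U$ is bisimilar to some $\theta g$ restricted to $\{!,?,\mathsf{rc}\}$, with $\theta$ as in the definition of $\mathcal F$. Thus $(A^U)^\circ\sim F^\circ$ for some $F\in\mathcal F$. Then $J=I^+(F)$ or $J=I^-(F)$, contradicting (S2). ∎

**Lemma 9 (Invariance with Lemmas).** Let $(l\equiv r,C,\sigma)$ be a node. If one of $C[\sigma l]$ and $C[\sigma r]$ has a narrow uniform $S$-derivative $T$, then the other has a narrow $S$-derivative $T'\approx T$ of the same orientation.

*Proof.* We first describe how runs are matched. If $t\approx t'$, then $C[t']$ can follow a run of $C[t]$ by making the same moves in the context and $\approx$-matching moves in the hole. Call the resulting term a *match* of the endpoint $T$ of the run. It is $\approx$-equivalent to $T$.

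If a match is not exposed, the hole has not moved and lies strictly inside a component. Corresponding components of the two terms are then bisimilar. So a match of a narrow term is narrow or exposed. Combined with Lemma 8, this shows that a match of $T$ at the given node is narrow.

We now use induction from the leaves. By symmetry, let $T$ be a derivative of $C[\sigma l]$.

*Axioms.* Take a match $T'$, which exists by Lemma 3. It is narrow, and it has the same orientation by (N2) and Lemma 5.

*Reflexivity, symmetry and transitivity.* These cases are immediate, because $\approx$ preserves uniformity.

*Congruence and substitution.* Let the child be $(l_0\equiv r_0,\hat C,\hat\sigma)$. The terms $\hat C[\hat\sigma l_0]$ and $\hat C[\hat\sigma r_0]$ are $C[\sigma l]$ and $C[\sigma r]$ with additional tags. So $T$ lifts to an $S$-derivative $\hat T$ of $\hat C[\hat\sigma l_0]$. Take a match $\hat T'$ at the child, and erase the additional tags to obtain $T'$. Then $T'\approx T$, so $T'$ is uniform.

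The term $\hat T'$ is narrow or exposed. The child's hole lies at or below the parent's hole, so in the second case $T'$ is exposed at the parent. Lemma 8, applied at the parent, then shows that $T'$ is narrow. In both cases $T'$ and $\hat T'$ are narrow.

If $T'$ has the orientation of $T$, we are done. Otherwise Lemma 6 shows that $\hat T$ is uniform, now with respect to the additional tags as well. Apply the induction hypothesis to $\hat T$, and erase the additional tags from the term it provides. ∎

**Theorem 2 (Scripted Devices).** Let $c\ge11$, let $h$ be sufficiently large in terms of $c$, and let $W$ be as in Example 2, with $n=2^h-2$. Every derivation with lemmas of $\mathit{Net}_W\equiv\overline{\mathit{Net}}_W$ from $E_c$ has size at least $2^{\gamma n/(ch)^2}$, where $\gamma=2^{-15}$. For fixed $c$ this is $2^{\Omega(N/\log^3N)}$, where $N$ is the size of the equation.

*Proof.* Otherwise, construct $S$ and the tree as above. At the root, the $S$-derivative of $\mathit{Net}_W$ is narrow and positive. It is uniform, with $U=\emptyset$ and the empty graph. By Lemma 9, the mirror has a positive $S$-derivative, a contradiction. The last claim follows from $N=\Theta(nh)$. ∎

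## VI. Conclusions

For every fixed $c\ge 11$, the worst-case number of lines needed to derive a sound closed projection-free equation of size $N$ from $E_c$ is $2^{\Theta(N)}$, with the packet domain allowed to grow with $N$. Lemmas with policy variables still leave a size bound of $2^{\Omega(N/\log^3N)}$. The hard equations relate networks with isomorphic transition systems, so the cost comes from equational reasoning itself. The proofs rest on three features of DyNetKAT: handshakes have two parties, their direction is invisible, and packet steps cannot be restricted.

Like non-finite-axiomatizability theorems, these bounds depend on the signature. An auxiliary operator exchanging sends and receives would give our equations short proofs. We have not treated recursion, further laws for projection, the trace axiom $(A_{16})$ of [1], or lemmas with variables for channels and messages. We also leave open whether the logarithmic factors in Theorem 2 can be removed.

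## Appendix

### A. Soundness Proof for Tags

*Proof of Lemma 3.* Since $\approx$ is a congruence, the stated property is preserved by all inference rules, including substitution. The two sides of a projection axiom have identical tagged transitions. It remains to treat a sound projection-free equation $l\equiv r$.

Every closed tagged term is $\approx$-equivalent to one built from $\bot$, $\oplus$ and tagged prefixes. By congruence, we may assume that each $\sigma(y)$ has this form. Then $\sigma l$ and $\sigma r$ are projection-free.

For each tag $j$ occurring in them, choose a distinct channel $x_j$ used by none of their prefixes, and put $f_j=\mathbf{rcfg}_{x_j,\mathbf 1}$. For a tagged term $t$, define an untagged term $t^*$ by replacing each subterm $a;t_0$ whose prefix has tags $j_1,\ldots,j_k$ by
$$a;\big(t_0^*\parallel f_{j_1};\bot\parallel\cdots\parallel f_{j_k};\bot\big).$$
Untagged prefixes and all other operators are kept. Thus $(\sigma l)^*\equiv(\sigma r)^*$ is a closed instance of $l\equiv r$, and $(\sigma l)^*\sim(\sigma r)^*$.

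Consider projection-free tagged terms $t$ whose prefixes avoid the channels $x_j$. The transitions $t\to t'$ with action $a$ and tag set $\Gamma$ correspond to the $a$-transitions $t^*\to t''$. Here $t''$ is $t'^*$ with additional parallel factors $f_j;\bot$, for $j\in\Gamma$, at static positions.

There are no projections, and restrictions cannot block $f_j$. So $\Gamma$ is exactly the set of $j$ for which $t''$ can perform $f_j$. Performing such actions until none is enabled leads to a term bisimilar to $t'^*$.

Suppose now that $t_1^*\sim t_2^*$, and match a transition of $t_1$ through this bisimilarity. The matching transition of $t_2$ has the same action and, by the previous paragraph, the same tag set. Exhausting the actions $f_j$ on both sides shows that the targets satisfy $t_1'^*\sim t_2'^*$. Hence $\{(t_1,t_2):t_1^*\sim t_2^*\}$ is a tagged bisimulation, and $\sigma l\approx\sigma r$. ∎
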